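\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat{w}}

\title{Making the Gradient Small: How Many Samples Does It Take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding a point whose population gradient has norm at most $\eps$ is a basic task in stochastic convex optimization. Foster et al.\ showed that $O(\sigma^2\eps^{-2}\log^3(HR/\eps))$ samples suffice and that $\Omega(\sigma^2\eps^{-2})$ are necessary. Here $\sigma^2$ is the gradient variance, $H$ is the smoothness of the objective, and $R$ bounds the norm of a minimizer. These bounds leave open whether the sample complexity depends on smoothness at all. We prove that, for failure probability $\delta$, the dimension-free sample complexity is
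\[
\Theta\left(\frac{\sigma^2}{\eps^2}\left(\log\frac{HR}{\eps}+\log\frac1\delta\right)\right).
\]
The same rate is optimal for convex-concave saddle point problems and for strong solutions of constrained monotone variational inequalities. We also show that smoothness matters only in high dimension: for $G$-Lipschitz convex losses on $\R^d$, $O(dG^2/\eps^2)$ samples suffice however large $H$ is.
\end{abstract}

\section{Introduction}

In stochastic convex optimization, a learner receives i.i.d.\ differentiable convex losses $f_{Z_1},\dots,f_{Z_n}:\R^d\to\R$, where the $Z_i$ are drawn from an unknown distribution $P$. Its output $\wh$ is evaluated on the population objective $F(w)=\E_{Z\sim P}f_Z(w)$. We study the goal of \emph{near-stationarity}, that is, $\|\nabla F(\wh)\|\le\eps$. We assume that $\nabla F=\E\nabla f_Z$ is $H$-Lipschitz, that $F$ has a minimizer of norm at most $R$, and that
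\[
\E\|\nabla f_Z(w)-\nabla F(w)\|^2\le\sigma^2\qquad\text{for every } w.
\]
We call this the \emph{convex setting} and write $\kappa=HR/\eps$. The learner sees each sampled function in full and is charged only for the number of samples.

Nesterov~\cite{Nes12} pointed out that methods designed to make the objective value small need not be the best way to make the gradient small. In the stochastic case, Allen-Zhu~\cite{AZ18} obtained a nearly quadratic dependence on $1/\eps$ by \emph{recursive regularization}. This method solves a sequence of increasingly regularized problems, each centered at the previous solution. Davis and Drusvyatskiy~\cite{DD18} extended it to Moreau envelopes of nonsmooth objectives. Foster, Sekhari, Shamir, Srebro, Sridharan and Woodworth~\cite{FSSSSW19} combined it with empirical risk minimization (ERM) and proved that
\begin{equation}\label{eq:old-upper}
O\left(\frac{\sigma^2}{\eps^2}\log^3\kappa\right)
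\end{equation}
samples suffice. The cube arises because there are $\log\kappa$ stages, each using fresh data, and each must be solved to accuracy $\eps/\log\kappa$ since their errors add up.

The lower bound on the sample complexity in the same work is
\begin{equation}\label{eq:old-lower}
\Omega\left(\frac{\sigma^2}{\eps^2}\right).
\end{equation}
For algorithms that evaluate each sample at a single point, Foster et al.\ proved the stronger bound $\Omega(\sqrt\kappa+\sigma^2\eps^{-2}\log\kappa)$. Its logarithm comes from noisy binary search, and that argument does not apply to a learner that can inspect whole functions.

The same task has been studied for equilibrium problems. Let $\K\subseteq\R^d$ be a known closed convex set with normal cone $N_\K$, and let each sample be a continuous monotone map $V_Z:\K\to\R^d$. With $V=\E V_Z$, the \emph{residual} of $w\in\K$ is
\[
\res(w)=\min\{\|a\|:a\in V(w)+N_\K(w)\}.
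\]
A point with residual at most $\eps$ satisfies $\ip{V(w)}{w-u}\le\eps\|w-u\|$ for all $u\in\K$, so it is an approximate strong solution of the variational inequality defined by $V$. In the \emph{monotone setting} we assume that $V$ is $H$-Lipschitz, that $\E\|V_Z(w)-V(w)\|^2\le\sigma^2$ on $\K$, and that some $w^\star\in\K$ with $\|w^\star\|\le R$ has residual zero. This covers convex-concave saddle point problems. It also covers the convex setting, where $\K=\R^d$, $V_Z=\nabla f_Z$ and $\res(w)=\|\nabla F(w)\|$.

Cai, Song, Guzm\'an and Diakonikolas~\cite{CSGD22}, Chen and Luo~\cite{CL24}, and Ji, Lan and Zhu~\cite{JLZ26} give stochastic first-order methods for making the residual small. They count oracle calls, so their bounds contain terms polynomial in $\kappa$. To our knowledge, the gap between \eqref{eq:old-upper} and \eqref{eq:old-lower} has remained open even in the convex setting.

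\subsection{How many logarithms are needed?}

We show that the answer is exactly one. Our algorithm, which we call \emph{Shrink-and-Track}, splits the data into $O(\log\kappa)$ disjoint batches and solves two regularized empirical problems on each. It uses the difference of the two solutions to follow the behavior of regularized ERM on an \emph{average} batch while the regularization grows. Our first result bounds its error in expectation.

\begin{theorem}\label{thm:exp}
In the monotone setting, for every $\eps>0$, Shrink-and-Track uses
\[
O\left(\left(1+\frac{\sigma^2}{\eps^2}\right)\Log\kappa\right)
\]
samples and returns $\wh\in\K$ with $\E[\res(\wh)^2]\le\eps^2$.
\end{theorem}

Each batch is only large enough to estimate one gradient to accuracy $\Theta(\eps)$. Nevertheless, the errors of the successive stages do not accumulate. Our second result shows that no algorithm can remove the remaining logarithm.

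\begin{theorem}\label{thm:lower}
Suppose that $\eps\le\sigma/17$, $\kappa\ge1152$ and $d\ge\kappa\sigma^2/\eps^2$. Consider any possibly randomized algorithm that uses $n$ samples.
\begin{enumerate}
\item If $n\le\frac{\sigma^2}{576\eps^2}\log\kappa$, then there is an instance of the convex setting, with $\sigma$-Lipschitz losses, on which $\|\nabla F(\wh)\|>2\eps$ with probability at least $0.99$.
\item If $n<\frac{\sigma^2}{108\eps^2}\ln\frac1{4\delta}$, then there is such an instance on which $\|\nabla F(\wh)\|>2\eps$ with probability greater than $\delta$.
\end{enumerate}
\end{theorem}

We next consider small failure probabilities. Repeating Shrink-and-Track on independent data and validating the outputs would multiply the sample size by $\log(1/\delta)$. We show that the repetitions can share their data, which makes the cost of confidence additive. This needs no assumption on the noise beyond bounded variance.

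\begin{theorem}\label{thm:hp}
In the monotone setting, for every $\eps>0$ and $\delta\in(0,1/2]$, there is an algorithm that uses
\[
O\left(\left(1+\frac{\sigma^2}{\eps^2}\right)\left(\Log\kappa+\log\frac1\delta\right)\right)
\]
samples and returns $\wh\in\K$ with $\res(\wh)\le\eps$ with probability at least $1-\delta$.
\end{theorem}

Thus, whenever $\eps\le\min\{\sigma/17,HR/1152\}$ and $\delta\le1/2$, the sample complexity of both settings, in the worst case over the dimension, is
\begin{equation}\label{eq:answer}
\Theta\left(\frac{\sigma^2}{\eps^2}\left(\log\frac{HR}{\eps}+\log\frac1\delta\right)\right).
\end{equation}
Foster et al.\ also consider the assumption $F(0)-\inf F\le\Delta$ in place of a bound on a minimizer. In that case \eqref{eq:answer} holds with $H\Delta/\eps^2$ in place of $HR/\eps$; see Appendix~\ref{app:range}.

\subsection{The role of the dimension}

Theorem~\ref{thm:lower} uses a dimension that grows with $\kappa$. One may ask whether this is necessary. Covering arguments do not decide the question, because the size of the cover itself depends on the smoothness. Our last result shows that for Lipschitz losses the dimension must indeed grow.

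\begin{theorem}\label{thm:dim}
In the convex setting, suppose that every loss is $G$-Lipschitz and that $\eps\le G$. There is an algorithm that uses $O(dG^2/\eps^2)$ samples, independently of $H$ and $R$, and returns $\wh$ with $\E\|\nabla F(\wh)\|\le\eps$.
\end{theorem}

Areces, Duchi and Sommers~\cite{ADS26} give convergence guarantees for the related problem of finding small subgradients of nonsmooth objectives in fixed dimension. We do not determine the best dependence on $d$ among bounds that are uniform in $H$. For constant $G/\eps$, Theorems~\ref{thm:lower} and~\ref{thm:dim} place it between $\log d$ and $d$.

\subsection{Notation}

All norms are Euclidean, and $\Pi$ is the projection onto $\K$. We write $\log$ for the base-two logarithm and $\Log x=\max\{1,\log x\}$. Algorithms know the parameters of their setting. We assume that $V_z(w)$ is jointly measurable in $(z,w)$.

A \emph{batch} $B$ consists of $b$ i.i.d.\ samples, and $V_B$ is the average of their maps. Given a noise level $s>0$, we always take $b=\max\{1,\lceil\sigma^2/s^2\rceil\}$, so that
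\begin{equation}\label{eq:batch}
\E\|V_B(x)-V(x)\|^2\le s^2\qquad\text{for every fixed }x\in\K.
\end{equation}
Define the set-valued maps $A_B=V_B+N_\K$ and $A_P=V+N_\K$. Each such map $A$ is monotone: $\ip{a-a'}{x-x'}\ge0$ whenever $a\in A(x)$ and $a'\in A(x')$.

A variational inequality with a continuous strongly monotone map on a nonempty closed convex set has exactly one solution~\cite[Theorem 2.3.3]{FP03}. Applying this to $x\mapsto V_B(x)+(x-w)/\mu$ shows that for every $w\in\R^d$ and $\mu>0$ there is a unique vector $g_B(w,\mu)$ satisfying
\[
g_B(w,\mu)\in A_B\bigl(w-\mu\,g_B(w,\mu)\bigr).
\]
This is the \emph{Yosida approximation} of $A_B$. We define $g_P$ from $A_P$ in the same way. In the convex setting, $g_B(w,\mu)=(w-x_B)/\mu$, where $x_B$ is the regularized ERM
\[
x_B=\arg\min_x\ \frac1b\sum_{z\in B}f_z(x)+\frac1{2\mu}\|x-w\|^2 .
\]

\section{Shrink-and-Track is optimal in expectation}\label{sec:exp}

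In this section we prove Theorem~\ref{thm:exp}. We describe the main loop in a general form so that it can be used again in Section~\ref{sec:hp}. Call a map $g:\R^d\times(0,\infty)\to\R^d$ a \emph{monotone field} if, for all $u=g(w,\mu)$ and $u'=g(w',\mu')$,
\begin{equation}\label{eq:field}
\ip{u'-u}{(w'-\mu'u')-(w-\mu u)}\ge0 .
\end{equation}
Since $A_B$ is monotone, $g_B$ is a monotone field.

Given $\alpha\in(0,1)$, $\mu_0>0$ and monotone fields $g_1,\dots,g_T$, the loop starts from $w_0=m_0=0$ and computes, for $t=1,\dots,T$,
\begin{equation}\label{eq:loop}
\begin{aligned}
\mu_t&=\frac{1-\alpha}{1+\alpha}\,\mu_{t-1},\\
w_t&=w_{t-1}-\frac{\mu_{t-1}+\mu_t}{2}\,m_{t-1},\\
m_t&=m_{t-1}+g_t(w_t,\mu_t)-g_t(w_{t-1},\mu_{t-1}).
\end{aligned}
\end{equation}
The last line is the recursive estimator of SARAH~\cite{NLST17}, applied here to Yosida approximations at two different scales. Minibatch proximal steps~\cite{WWS17} and geometrically decreasing smoothing~\cite{AZH16} are also established tools. What we need from their combination is the following inequality, which contains no factor depending on $T$.

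\begin{lemma}\label{lem:track}
Let $g,g_1,\dots,g_T$ be i.i.d.\ monotone fields with $\E\|g(0,\mu)\|^2<\infty$ for every $\mu$, and let $\bar g(w,\mu)=\E\,g(w,\mu)$ for fixed $(w,\mu)$. Then the loop \eqref{eq:loop} satisfies
\[
\E\|\bar g(w_T,\mu_T)-\bar g(0,\mu_0)\|^2\le4\alpha\,\E\|g(w_T,\mu_T)\|^2<\infty .
\]
\end{lemma}

We also use two elementary lemmas about Yosida approximations. Their proofs are in Appendix~\ref{app:yosida}.

\begin{lemma}\label{lem:yosida}
Let $(A,g)$ be either $(A_B,g_B)$ or $(A_P,g_P)$.
\begin{enumerate}
\item[(a)] If $a\in A(x)$, then $\|g(w,\mu)\|\le\|a\|+\|w-x\|/\mu$.
\item[(b)] The map $\mu\mapsto g(w,\mu)$ is continuous.
\item[(c)] If $p=w-\mu g_P(w,\mu)$, then $\|g_B(w,\mu)-g_P(w,\mu)\|\le\|V_B(p)-V(p)\|$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:round}
For all $w,\widehat V\in\R^d$ and $0<\mu\le1/H$,
\[
\res\bigl(\Pi(w-\mu\widehat V)\bigr)\le4\|g_P(w,\mu)\|+3\|\widehat V-V(\Pi w)\|.
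\]
\end{lemma}

We first deduce the theorem and then prove Lemma~\ref{lem:track}.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Set $s=\eps/60$, $\alpha=1/8$ and $\mu_0=R/s$. Let $T$ be the least nonnegative integer with $\mu_T\le1/H$, so that $T=O(\Log\kappa)$. Shrink-and-Track draws independent batches $B_1,\dots,B_{T+1}$, runs \eqref{eq:loop} with $g_t=g_{B_t}$, and returns
\[
\wh=\Pi\bigl(w_T-\mu_TV_{B_{T+1}}(\Pi w_T)\bigr).
\]
It uses $(T+1)b$ samples, as claimed.

The only properties of $w^\star$ that we use, here and in Section~\ref{sec:hp}, are $\|w^\star\|\le R$ and $\res(w^\star)\le s$. Choose $a^\star\in A_P(w^\star)$ with $\|a^\star\|\le s$. Then $a^\star+V_B(w^\star)-V(w^\star)\in A_B(w^\star)$. Lemma~\ref{lem:yosida}(a) now gives the moment condition of Lemma~\ref{lem:track}, as well as
\begin{equation}\label{eq:init}
\|g_B(0,\mu_0)\|\le2s+\|V_B(w^\star)-V(w^\star)\|.
\end{equation}
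In particular, $\|\bar g(0,\mu_0)\|\le3s$.

For fixed $(w,\mu)$, the point $p$ in Lemma~\ref{lem:yosida}(c) does not depend on $B$. Hence \eqref{eq:batch} gives $\E\|g_B(w,\mu)-g_P(w,\mu)\|^2\le s^2$. This bounds both the bias and the variance:
\begin{equation}\label{eq:biasvar}
\|\bar g(w,\mu)-g_P(w,\mu)\|\le s,\qquad \E\|g_B(w,\mu)\|^2\le\|\bar g(w,\mu)\|^2+s^2 .
\end{equation}

Let $y=(\E\|\bar g(w_T,\mu_T)\|^2)^{1/2}$, which is finite. Lemma~\ref{lem:track}, \eqref{eq:biasvar} and the triangle inequality in $L^2$ give
\[
y\le3s+\sqrt{\frac{y^2+s^2}{2}}\le3s+\frac{y+s}{\sqrt2}.
\]
Therefore $y\le13s$, and \eqref{eq:biasvar} yields $(\E\|g_P(w_T,\mu_T)\|^2)^{1/2}\le14s$. Since $B_{T+1}$ is independent of $w_T$, Lemma~\ref{lem:round} and \eqref{eq:batch} give
\[
\bigl(\E[\res(\wh)^2]\bigr)^{1/2}\le4\cdot14s+3s\le\eps .\qedhere
\]
\end{proof}

It remains to prove Lemma~\ref{lem:track}. The proof combines the analysis of SARAH with an algebraic identity that Crandall and Pazy~\cite{CP69} used to compare Yosida approximations at different scales.

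\begin{proof}[Proof of Lemma~\ref{lem:track}]
Taking $\mu'=\mu$ in \eqref{eq:field} shows that a monotone field is $(1/\mu)$-Lipschitz in $w$. By induction on $t$, all the random vectors below therefore have finite second moments.

Fix $t$ and write
\[
u=g_t(w_{t-1},\mu_{t-1}),\qquad u'=g_t(w_t,\mu_t),\qquad D_t=u'-u,\qquad\gamma=\frac{\mu_{t-1}+\mu_t}2 .
\]
Since $\mu_{t-1}=(1+\alpha)\gamma$ and $\mu_t=(1-\alpha)\gamma$, we have
\[
\mu_tu'-\mu_{t-1}u=\gamma D_t-\alpha\gamma(u'+u).
\]
Substitute this and $w_t-w_{t-1}=-\gamma m_{t-1}$ into \eqref{eq:field}, and divide by $\gamma$. We obtain
\[
\ip{D_t}{m_{t-1}}+\|D_t\|^2\le\alpha\bigl(\|u'\|^2-\|u\|^2\bigr).
\]
As $m_t=m_{t-1}+D_t$, this is equivalent to
\begin{equation}\label{eq:energy}
\|m_t\|^2+\|D_t\|^2\le\|m_{t-1}\|^2+2\alpha\bigl(\|u'\|^2-\|u\|^2\bigr).
\end{equation}

Let $Q_t=\E\|g(w_t,\mu_t)\|^2$. Both $w_{t-1}$ and $w_t$ are determined by $g_1,\dots,g_{t-1}$, so $g_t$ is independent of them. Consequently $\E\|u'\|^2=Q_t$ and $\E\|u\|^2=Q_{t-1}$. Thus \eqref{eq:energy} telescopes in expectation:
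\begin{equation}\label{eq:telescope}
\E\|m_T\|^2+\sum_{t=1}^T\E\|D_t\|^2\le2\alpha(Q_T-Q_0)\le2\alpha Q_T .
\end{equation}

The same independence gives $\E[D_t\mid g_1,\dots,g_{t-1}]=\bar g(w_t,\mu_t)-\bar g(w_{t-1},\mu_{t-1})$. Hence
\[
Y=m_T-\bigl(\bar g(w_T,\mu_T)-\bar g(0,\mu_0)\bigr)=\sum_{t=1}^T\bigl(D_t-\E[D_t\mid g_1,\dots,g_{t-1}]\bigr)
\]
is a sum of martingale differences, and $\E\|Y\|^2\le\sum_t\E\|D_t\|^2$. By \eqref{eq:telescope},
\[
\E\|\bar g(w_T,\mu_T)-\bar g(0,\mu_0)\|^2\le2\E\|m_T\|^2+2\E\|Y\|^2\le4\alpha Q_T .\qedhere
\]
\end{proof}

\section{A lower bound for all algorithms}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Shalev-Shwartz, Shamir, Srebro and Sridharan~\cite{SSSS10} showed that ERM can fail when each loss measures distance on a random subset of the coordinates. We use a smoothed version of their loss, with sparse subsets and a hidden center $w^\star$.

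Each sample reveals a fraction of order $\eps^2/\sigma^2$ of the coordinates of $w^\star$. The population objective resembles a cone with slope of order $\eps$, whose tip is rounded at scale $\eps/H$. To reach the tip, a learner must know all but a $1/\mathrm{poly}(\kappa)$ fraction of the coordinates. The logarithm then comes from coupon collecting.

Formally, let
\[
k=\left\lfloor\frac{\sigma^2}{144\eps^2}\right\rfloor,\qquad\eta=\frac{\sigma}{kH}.
\]
Since $\eps\le\sigma/17$, we have
\begin{equation}\label{eq:k}
k\ge2\qquad\text{and}\qquad144\eps^2\le\sigma^2/k\le288\eps^2 .
\end{equation}
Fix $w^\star\in\{\pm R/\sqrt d\}^d$. A sample is generated by putting each coordinate into a set $J$ independently with probability $1/k$. Its loss is
\[
f_J(w)=\sigma\Bigl(\eta^2+\sum_{j\in J}(w_j-w_j^\star)^2\Bigr)^{1/2}.
\]
This function is convex and $\sigma$-Lipschitz, so the gradient variance is at most $\sigma^2$. It is minimized at $w^\star$, which has norm $R$. Its Hessian is at most $\sigma/\eta$ times the coordinate projection onto $J$, so $0\preceq\nabla^2F\preceq\frac{\sigma}{k\eta}I=HI$. We have therefore defined an instance of the convex setting.

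\begin{lemma}\label{lem:cone}
Suppose that $|w_i-w_i^\star|\ge R/\sqrt d$ for at least $\max\{k,d/(4\kappa)\}$ coordinates $i$. Then $\|\nabla F(w)\|>2\eps$.
\end{lemma}

We show how this implies the theorem before proving it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $w^\star$ uniformly at random. Call a coordinate \emph{unseen} if it belongs to none of the $n$ sampled sets. Under the assumption of part~1, \eqref{eq:k} gives $n\le(k/2)\log\kappa$. So the coordinates are unseen independently, each with probability
\[
q=(1-1/k)^n\ge4^{-n/k}\ge1/\kappa .
\]
Condition on the sampled sets, the seen coordinates of $w^\star$, and the randomness of the algorithm. This fixes $\wh$, while the unseen coordinates of $w^\star$ still have independent uniform signs. Let $N$ count the unseen coordinates on which $\wh$ and $w^\star$ have opposite signs, treating zero as positive. Unconditionally, $N$ is then binomial with parameters $d$ and $q/2$.

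We have $dq\ge\sigma^2/\eps^2\ge144k$. By a Chernoff bound, with probability at least $1-e^{-dq/16}\ge0.99$,
\[
N\ge dq/4\ge\max\{k,d/(4\kappa)\}.
\]
On this event Lemma~\ref{lem:cone} gives $\|\nabla F(\wh)\|>2\eps$. By averaging, the same probability bound holds for some fixed $w^\star$. This proves part~1. Part~2 is a standard two-point argument, which we give in Appendix~\ref{app:twopoint}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Put $u=w-w^\star$. Let $S$ be a set of $k$ coordinates with the largest values of $|u_i|$, and define
\[
a=\min_{i\in S}|u_i|,\qquad r^2=\sum_{i\notin S}u_i^2,\qquad\tilde u_i=\min\{|u_i|,a\}.
\]
Then $\|\tilde u\|^2=ka^2+r^2$. The hypothesis implies $a\ge R/\sqrt d$. Using the hypothesis again, together with $\kappa\ge1152$ and \eqref{eq:k}, we get
\begin{equation}\label{eq:far}
\|\tilde u\|^2\ge\frac{R^2}{4\kappa}\ge\frac{288R^2}{\kappa^2}=\frac{288\eps^2}{H^2}\ge k\eta^2 .
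\end{equation}

For every coordinate $i$,
\[
|\partial_iF(w)|=\frac{\sigma|u_i|}{k}\,\E\Bigl[\Bigl(\eta^2+u_i^2+\sum_{j\in J\setminus\{i\}}u_j^2\Bigr)^{-1/2}\Bigr].
\]
The set $J$ avoids $S\setminus\{i\}$ with probability at least $(1-1/k)^k\ge1/4$. Conditionally on this event, the inner sum has mean at most $r^2/k$. Jensen's inequality gives
\[
|\partial_iF(w)|\ge\frac{\sigma}{4k}\cdot\frac{|u_i|}{\sqrt{\eta^2+u_i^2+r^2/k}}\ge\frac{\sigma}{4k}\cdot\frac{\tilde u_i}{\sqrt{\eta^2+\|\tilde u\|^2/k}} .
\]
For the second inequality we used that $x\mapsto x/\sqrt{x^2+c}$ is increasing, and then that $\tilde u_i\le a$. Summing the squares and applying \eqref{eq:far} and \eqref{eq:k}, we conclude that
\[
\|\nabla F(w)\|\ge\frac{\sigma}{4\sqrt{2k}}\ge\frac{3\eps}{\sqrt2}>2\eps .\qedhere
\]
\end{proof}

The individual losses above are $kH$-smooth. Hence, if every loss is required to be $H$-smooth, Theorem~\ref{thm:lower} remains true with $\kappa\eps^2/\sigma^2$ in place of $\kappa$.

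\section{An optimal bound with high probability}\label{sec:hp}

In this section we prove Theorem~\ref{thm:hp}, beginning with an overview. Lemma~\ref{lem:track} holds for any distribution over bounded monotone fields, including an empirical one. We therefore draw one pool of batches and run the loop several times, resampling from the pool. Whatever the pool is, each run succeeds \emph{on the pool} with constant probability. Moreover, a run touches only a small fraction of the batches. As in sample compression arguments~\cite{LW86}, the untouched batches then certify success on the population.

For this plan we need to make the fields bounded while keeping them monotone. Fix
\[
\Gamma=\eps/3,\qquad s=\Gamma/400,\qquad\mu_0=R/s .
\]
Call a batch $B$ \emph{retained} if $\|g_B(0,\mu_0)\|\le\Gamma/20$. For a retained batch, define the \emph{clipped field}
\[
h_B(w,\mu)=g_B(w,\tau),\qquad\text{where }\tau=\min\{\nu\ge\mu:\|g_B(w,\nu)\|\le\Gamma\}.
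\]
This set is nonempty by Lemma~\ref{lem:yosida}(a), applied with $a=g_B(0,\mu_0)$. By Lemma~\ref{lem:yosida}(b), the minimum is attained, and
\begin{equation}\label{eq:slack}
\tau>\mu\quad\text{implies}\quad\|h_B(w,\mu)\|=\Gamma .
\end{equation}
For a batch that is not retained, set $h_B\equiv0$. In both cases $\|h_B\|\le\Gamma$ everywhere and $\|h_B(0,\mu_0)\|\le\Gamma/20$.

\begin{lemma}\label{lem:clip}
The clipped fields have the following properties.
\begin{enumerate}
\item[(a)] Each $h_B$ is a monotone field.
\item[(b)] Let $\nu>\mu$, suppose that $v=g_P(w,\nu)$ has norm $\Gamma/2$, and put $p=w-\nu v$. If $B$ is retained and $\|V_B(p)-V(p)\|\le\Gamma/4$, then $\ip{h_B(w,\mu)}{v/\|v\|}\ge\Gamma/4$.
\end{enumerate}
\end{lemma}

We prove the theorem assuming this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Set $\alpha=1/3200$, and let $T=O(\Log\kappa)$ be the least nonnegative integer with $\mu_T\le1/H$. Put
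\[
L=\lceil\log(3/\delta)\rceil,\qquad M=\max\{20T,\lceil400\ln(3L/\delta)\rceil\}.
\]
Draw batches $B_1,\dots,B_M$ and let $\widehat h=\frac1M\sum_ih_{B_i}$. Perform $L$ runs of \eqref{eq:loop}. In every step of every run, use the field $h_{B_i}$ for a new independent uniform index $i\in\{1,\dots,M\}$. \emph{Accept} a run if its last iterate satisfies $\|\widehat h(w_T,\mu_T)\|\le\Gamma/10$.

We first show that some run is accepted. Condition on the batches. The fields in a run are then i.i.d.\ with mean $\widehat h$. Lemmas~\ref{lem:clip}(a) and~\ref{lem:track}, with Markov's inequality, give
\[
\Pr\left[\|\widehat h(w_T,\mu_T)-\widehat h(0,\mu_0)\|>\frac\Gamma{20}\right]\le\frac{4\alpha\Gamma^2}{(\Gamma/20)^2}=\frac12 .
\]
Since $\|\widehat h(0,\mu_0)\|\le\Gamma/20$, each run is accepted with probability at least $1/2$. The runs are conditionally independent, so all are rejected with probability at most $2^{-L}\le\delta/3$.

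We next show that, with high probability, every accepted run satisfies
\begin{equation}\label{eq:goodrun}
\|g_P(w_T,\mu_T)\|\le\Gamma/2 .
\end{equation}
Fix one run. Condition on its indices and on the at most $T$ batches that it uses. This fixes $w_T$ and leaves the unused batches i.i.d. Suppose that \eqref{eq:goodrun} fails. Lemma~\ref{lem:yosida}(a), applied at $w^\star$, gives $\limsup_{\nu\to\infty}\|g_P(w_T,\nu)\|\le s$. By continuity there is $\nu>\mu_T$ for which $v=g_P(w_T,\nu)$ has norm $\Gamma/2$. Put $p=w_T-\nu v$. This point does not depend on the unused batches.

Call an unused batch \emph{bad} if it is not retained or if $\|V_B(p)-V(p)\|>\Gamma/4$. By \eqref{eq:init}, \eqref{eq:batch} and Markov's inequality, this has probability at most $18^{-2}+100^{-2}<1/100$. By Hoeffding's inequality, at most $M/20$ unused batches are bad, except with probability $e^{-2(0.04)^2M}\le e^{-M/400}$. In that case, since $T\le M/20$, Lemma~\ref{lem:clip}(b) applies to at least $9M/10$ batches. Hence
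\[
\|\widehat h(w_T,\mu_T)\|\ge\frac9{10}\cdot\frac\Gamma4-\frac1{10}\cdot\Gamma=\frac\Gamma8,
\]
and the run is rejected. By a union bound, the probability that some accepted run violates \eqref{eq:goodrun} is at most $Le^{-M/400}\le\delta/3$.

Finally, let $w$ be the last iterate of the first accepted run. We estimate $V(\Pi w)$ by the usual median-of-means selection~\cite{HS16}. Draw $M$ new batches and evaluate $V_B(\Pi w)$ for each. Each of these vectors is within $4s$ of $V(\Pi w)$ with probability at least $15/16$. By Hoeffding's inequality, more than half of them are, except with probability at most $\delta/3$. On this event, one of the vectors is within $8s$ of more than half of the vectors, and any such vector $\widehat V$ is within $12s$ of $V(\Pi w)$.

Return $\wh=\Pi(w-\mu_T\widehat V)$, or an arbitrary point of $\K$ if either selection was impossible. With probability at least $1-\delta$, Lemma~\ref{lem:round} gives
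\[
\res(\wh)\le2\Gamma+36s\le\eps .
\]
The algorithm uses $2Mb$ samples, and $M=O(\Log\kappa+\log(1/\delta))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Part~(a) is immediate if $B$ is not retained. Otherwise write $u=h_B(w,\mu)=g_B(w,\tau)$ and $u'=h_B(w',\mu')=g_B(w',\tau')$. The left side of \eqref{eq:field} equals
\[
\ip{u'-u}{(w'-\tau'u')-(w-\tau u)}+(\tau'-\mu')\ip{u'-u}{u'}+(\tau-\mu)\ip{u-u'}{u}.
\]
The first term is nonnegative because $g_B$ is a monotone field. If $\tau>\mu$, then $\|u\|=\Gamma\ge\|u'\|$ by \eqref{eq:slack}, so $\ip{u-u'}{u}\ge0$. Thus the third term is nonnegative, and by symmetry so is the second.

For part~(b), write $u=h_B(w,\mu)=g_B(w,\tau)$ and $a=v+V_B(p)-V(p)$. Then $a\in A_B(p)$ and $\|a-v\|\le\Gamma/4$. Monotonicity of $A_B$ at the points $w-\tau u$ and $p$ gives
\begin{equation}\label{eq:cert}
\tau\ip{u-a}{u}\le\nu\ip{u-a}{v}.
\end{equation}
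If $\ip{u-a}{v}\ge0$, then $\ip uv\ge\ip av\ge(\Gamma/4)\|v\|$, as required.

Otherwise \eqref{eq:cert} gives $\ip{u-a}{u}<0$, so $\|u\|<\|a\|\le3\Gamma/4$. By \eqref{eq:slack}, we then have $\tau=\mu<\nu$. Since $\ip{u-a}{v}$ is negative, \eqref{eq:cert} now implies $\ip{u-a}{u}\le\ip{u-a}{v}$. Equivalently, $\|u-v\|^2\le\ip{a-v}{u-v}$. Hence $\|u-v\|\le\Gamma/4$, and again $\ip uv\ge(\Gamma/4)\|v\|$.
\end{proof}

\section{Removing the dependence on smoothness in fixed dimension}

In this section we prove Theorem~\ref{thm:dim}. The algorithm is objective perturbation, which Chaudhuri, Monteleoni and Sarwate~\cite{CMS11} introduced for differential privacy. Their analysis compares output densities using a bound on the Hessian of each loss. We only need stability on average over the deleted sample. For that it is enough that the leverage scores of the Hessians sum to at most $d$, a fact that also underlies the stability analysis of Koren and Levy~\cite{KL15}.

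\begin{lemma}\label{lem:stable}
Let $\phi_1,\dots,\phi_N:\R^d\to\R$ be convex, $G$-Lipschitz and twice continuously differentiable, and let $\lambda,\beta>0$. Let $\xi$ have density $\rho(\xi)\propto e^{-\|\xi\|/\beta}$. Let $W$ solve
\begin{equation}\label{eq:perturb}
\sum_{j=1}^N\nabla\phi_j(W)+N\lambda W=\xi,
\end{equation}
and let $W_{-i}$ solve the same equation with the term $j=i$ omitted. Then the total variation distances between their laws satisfy
\[
\frac1N\sum_{i=1}^N\mathrm{TV}(W,W_{-i})\le\frac G\beta+\frac dN .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Let $\phi_z$ be the convolution of $f_z$ with a fixed smooth probability density supported in the ball of radius $\eps/(8H)$. It is smooth, convex and $G$-Lipschitz, and $\|\E\nabla\phi_Z-\nabla F\|\le\eps/8$ everywhere. Set
\[
N=\lceil4096\,dG^2/\eps^2\rceil,\qquad\lambda=\frac{\eps}{8R},\qquad\beta=G\sqrt{N/d},\qquad U(w)=\E\nabla\phi_Z(w)+\lambda w .
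\]
Take $\phi_i=\phi_{Z_i}$ in Lemma~\ref{lem:stable} and return $\wh=W_{-N}$. The sample $Z_N$ is used only in the analysis.

Define $e(w)=U(w)/\|U(w)\|$ if $U(w)\ne0$ and $\lambda\|w\|\le2G$, and $e(w)=0$ otherwise. If $\lambda\|\wh\|>2G$, the equation defining $\wh$ gives
\[
\|\xi\|/N\ge\lambda\|\wh\|-G\ge(\lambda\|\wh\|+G)/3\ge\|U(\wh)\|/3 .
\]
So in all cases $\|U(\wh)\|\le\ip{U(\wh)}{e(\wh)}+3\|\xi\|/N$.

The function $\ell(w,z)=\ip{\nabla\phi_z(w)+\lambda w}{e(w)}$ takes values in $[-3G,3G]$. By exchangeability, and then by Lemma~\ref{lem:stable} applied conditionally on the samples,
\[
\E\ip{U(\wh)}{e(\wh)}=\frac1N\sum_i\E\,\ell(W_{-i},Z_i)\le\frac1N\sum_i\E\,\ell(W,Z_i)+6G\left(\frac G\beta+\frac dN\right).
\]
By \eqref{eq:perturb}, $\sum_i\ell(W,Z_i)=\ip\xi{e(W)}\le\|\xi\|$. Since $\E\|\xi\|=d\beta$ and $N\ge d$,
\[
\E\|U(\wh)\|\le\frac{4d\beta}N+\frac{6G^2}\beta+\frac{6Gd}N\le16G\sqrt{\frac dN}\le\frac\eps4 .
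\]

It remains to remove the regularizer. The map $U$ is $\lambda$-strongly monotone and $\|U(w^\star)\|\le\eps/4$. Hence $\lambda\|\wh-w^\star\|\le\|U(\wh)\|+\eps/4$, and
\[
\|\nabla F(\wh)\|\le\frac\eps8+\|U(\wh)\|+\lambda\|\wh\|\le2\|U(\wh)\|+\frac\eps2 .
\]
Taking expectations proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\Psi(w)=\sum_j\nabla\phi_j(w)+N\lambda w$. Both $\Psi$ and $\Psi-\nabla\phi_i$ are gradients of strongly convex $C^2$ functions, so they are diffeomorphisms of $\R^d$. Write $\Sigma_i=\nabla^2\phi_i(w)$ and $\Sigma=\sum_j\Sigma_j+N\lambda I$. By a change of variables, the densities $\pi$ of $W$ and $\pi_i$ of $W_{-i}$ satisfy
\[
\frac{\pi_i(w)}{\pi(w)}=\frac{\rho(\Psi(w)-\nabla\phi_i(w))}{\rho(\Psi(w))}\cdot\det\bigl(I-\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2}\bigr).
\]
The first factor is at least $e^{-G/\beta}$. The eigenvalues of $\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2}$ lie in $[0,1)$, so the determinant lies in $(0,1]$ and is at least $1-\tr(\Sigma^{-1}\Sigma_i)$. Therefore
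\[
\mathrm{TV}(W,W_{-i})=\int\Bigl(1-\frac{\pi_i}{\pi}\Bigr)_+\pi\le\frac G\beta+\int\tr(\Sigma^{-1}\Sigma_i)\,\pi .
\]
The claim follows because $\sum_i\tr(\Sigma^{-1}\Sigma_i)\le d$ at every $w$.
\end{proof}

\begin{thebibliography}{FSS+19}

\bibitem[ADS26]{ADS26} F.~Areces, J.~Duchi and M.~Sommers. Finding a stationary point of a stochastic convex problem. Preprint, 2026.

\bibitem[AZ18]{AZ18} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.

\bibitem[AZH16]{AZH16} Z.~Allen-Zhu and E.~Hazan. Optimal black-box reductions between optimization objectives. In \emph{NeurIPS}, 2016.

\bibitem[CL24]{CL24} L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{JMLR}, 25, 2024.

\bibitem[CMS11]{CMS11} K.~Chaudhuri, C.~Monteleoni and A.~D. Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 12, 2011.

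\bibitem[CP69]{CP69} M.~G. Crandall and A.~Pazy. Semi-groups of nonlinear contractions and dissipative sets. \emph{Journal of Functional Analysis}, 3, 1969.

\bibitem[CSGD22]{CSGD22} X.~Cai, C.~Song, C.~Guzm\'an and J.~Diakonikolas. Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions. In \emph{NeurIPS}, 2022.

\bibitem[DD18]{DD18} D.~Davis and D.~Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. Preprint, 2018.

\bibitem[FP03]{FP03} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem[FSS+19]{FSSSSW19} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{COLT}, 2019.

\bibitem[HS16]{HS16} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 17, 2016.

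\bibitem[JLZ26]{JLZ26} Y.~Ji, G.~Lan and J.~Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.

\bibitem[KL15]{KL15} T.~Koren and K.~Y. Levy. Fast rates for exp-concave empirical risk minimization. In \emph{NeurIPS}, 2015.

\bibitem[LW86]{LW86} N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[Nes12]{Nes12} Y.~Nesterov. How to make the gradients small. \emph{Optima}, 88, 2012.

\bibitem[NLST17]{NLST17} L.~M. Nguyen, J.~Liu, K.~Scheinberg and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.

\bibitem[SSSS10]{SSSS10} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11, 2010.

\bibitem[Tsy09]{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

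\bibitem[WWS17]{WWS17} J.~Wang, W.~Wang and N.~Srebro. Memory and communication efficient distributed stochastic optimization with minibatch prox. In \emph{COLT}, 2017.

\end{thebibliography}

\appendix

\section{Deferred proofs for Section~\ref{sec:exp}}\label{app:yosida}

\subsection{Proof of Lemma~\ref{lem:yosida}}

\begin{proof}
Let $a\in A(x)$, $u=g(w,\mu)$ and $y=(w-x)/\mu$. Monotonicity at the points $w-\mu u$ and $x$ gives $\ip{u-a}{y-u}\ge0$. So $u$ lies in the ball that has the segment $[a,y]$ as a diameter. All three parts follow from this observation.

For~(a), we get $\|u\|\le\frac12\|a+y\|+\frac12\|a-y\|\le\|a\|+\|y\|$.

For~(b), take $a=g(w,\mu')$ and $x=w-\mu'a$. Then $y=(\mu'/\mu)a$, so $\|u-a\|\le|1-\mu'/\mu|\,\|a\|$. This tends to zero as $\mu\to\mu'$.

For~(c), take $A=A_B$, $x=p$ and $a=g_P(w,\mu)+V_B(p)-V(p)$. Then $y=g_P(w,\mu)$, and $\|u-y\|\le\|a-y\|=\|V_B(p)-V(p)\|$.
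\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
Put $v=g_P(w,\mu)$, $p=w-\mu v$, $\zeta=\widehat V-V(p)$ and $x=\Pi(w-\mu\widehat V)$. Since $p\in\K$, we have $\|\Pi w-p\|\le\mu\|v\|$. Using $\mu H\le1$, we get
\[
\|\zeta\|\le\|\widehat V-V(\Pi w)\|+\|v\|.
\]
The inclusion $v-V(p)\in N_\K(p)$ means that $p=\Pi(w-\mu V(p))$. Hence $\|x-p\|\le\mu\|\zeta\|$. Also, $(w-x)/\mu-\widehat V\in N_\K(x)$. Therefore
\[
\res(x)\le\Bigl\|v+\frac{p-x}\mu+\bigl(V(x)-V(p)\bigr)-\zeta\Bigr\|\le\|v\|+3\|\zeta\| .
\]
Combining the two displays proves the lemma.
\end{proof}

\section{Deferred proof for Section~\ref{sec:lower}}\label{app:twopoint}

\begin{proof}[Proof of part~2 of Theorem~\ref{thm:lower}]
Let $\psi:\R\to\R$ be a convex function whose derivative at $x$ is $Hx$ clipped to $[-\sigma/2,\sigma/2]$. For $z\in\{\pm1\}$, let $f_z(w)=\psi(w_1)+\sigma zw_1/2$. These losses are convex, $\sigma$-Lipschitz and $H$-smooth.

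Let $P_\pm$ be the distributions on $\{\pm1\}$ with means $\pm c$, where $c=6\eps/\sigma\le1/2$. The corresponding objectives satisfy $\partial_1F_\pm(w)=\psi'(w_1)\pm3\eps$. Each has a minimizer of norm $3\eps/H\le R$, and no point has gradient norm at most $2\eps$ for both. Moreover,
\[
\mathrm{KL}(P_+\|P_-)=c\ln\frac{1+c}{1-c}\le3c^2=\frac{108\eps^2}{\sigma^2}.
\]
The Bretagnolle--Huber inequality~\cite[Chapter 2]{Tsy09} states that $Q(E)+Q'(E^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ for all distributions $Q,Q'$ and events $E$. So on one of the two instances, $\|\nabla F(\wh)\|>2\eps$ has probability at least $\frac14e^{-108n\eps^2/\sigma^2}>\delta$.
\end{proof}

\section{Objectives with a bounded initial gap}\label{app:range}

Suppose that, in the convex setting, the bound on a minimizer is replaced by $F(0)-\inf F\le\Delta$.

For the upper bounds, let $w^\star$ minimize $F(w)+s\|w\|$, where $s=\Theta(\eps)$ is the noise level in the relevant proof. Then $\|w^\star\|\le\Delta/s$ and $\|\nabla F(w^\star)\|\le s$. These are the only properties of $w^\star$ used in Sections~\ref{sec:exp} and~\ref{sec:hp}, so Theorems~\ref{thm:exp} and~\ref{thm:hp} hold with $R=\Delta/s$.

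For the lower bounds, take $R=\Delta/(17\eps)$. By Jensen's inequality and \eqref{eq:k}, the instance of Section~\ref{sec:lower} satisfies $F(0)-F(w^\star)\le\sigma R/\sqrt k\le\Delta$. The instances of Appendix~\ref{app:twopoint} have initial gap at most $3\eps R\le\Delta$. Thus, once $\sigma/\eps$ and $H\Delta/\eps^2$ exceed universal constants, the sample complexity for $\delta\le1/2$ is
\[
\Theta\left(\frac{\sigma^2}{\eps^2}\left(\log\frac{H\Delta}{\eps^2}+\log\frac1\delta\right)\right).
\]

\end{document}
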